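# The Cost of Extending any Finite-Dimensional Kernel with any Binary Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen and Osborne extend any $z$-dimensional kernel to an infinite-dimensional one by multiplying it by a binary tree kernel. Beyond reading the data, their regression on $n$ points takes $O(nz^3)$ time and $O(nz^2)$ space, and a factor of $z$ can be saved if the data distribution makes the tree balanced. We remove that assumption. For every dataset, exact regression takes $O(nz^2)$ time and $O(nz)$ space. With fast matrix multiplication, the time falls to $O(nz^{\omega-1+\varepsilon})$, where $\omega$ is the matrix multiplication exponent. This exponent is optimal on every tree with distinct leaves and positive weights: evaluating the likelihood requires $\Omega(nz^{\omega-1})$ arithmetic operations. We also determine the cost when points arrive one at a time. Insertions, deletions, and predictions take $O(z^2\log(n/z))$ amortized arithmetic operations on any tree, and we prove a matching lower bound. Neither lower bound rests on a conjecture.

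**Keywords:** Gaussian processes, kernel methods, tree matrices, fast linear algebra, online regression, algebraic complexity

## 1 Introduction

A Gaussian process (GP) with a $z$-dimensional kernel is cheap. Standard regression costs $O(z^2)$ per point, whether the points come together or one by one. But such a GP can only represent a $z$-dimensional space of functions, however much data it sees. So it is natural to ask what a richer kernel must cost.

Cohen and Osborne (n.d.) multiply the finite-dimensional kernel by the binary tree kernel of Cohen et al. (2022). They show that the resulting Dot Binary Tree GP (DBTGP) can be computed at a cost of $O(z^3)$ per point. If each branching of the tree divides the data distribution in a bounded ratio, they can prune the tree and reach $O(z^2)$ per point in expectation. Pruning does little for a tree with long, thin paths.

We show that no assumption on the tree is needed. We compute on a second tree, which we call a *cut tree*. Each of its nodes is a subtree of the original with at most one smaller subtree removed. The cut tree can always be balanced, and the kernel is left exactly as it was. This gives a deterministic cost of $O(z^2)$ per point with ordinary matrix multiplication, and $O(z^{\omega-1+\varepsilon})$ with fast multiplication. The recent bound $\omega\le 9/4$ (OpenAI, 2026; see also Li, 2026) makes this $O(z^{1.25+\varepsilon})$. We then show that the exponent $\omega-1$ cannot be improved, even by an algorithm designed for one particular tree.

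The answer is different when each prediction must be made before the next point is seen. A cut tree can be maintained with $O(z^2\log(n/z))$ operations per point, and we prove that some sequences require this many. Relative to the usual $z^2$ per point, the extension therefore costs nothing offline, and it costs exactly a logarithmic factor online.

## 2 Preliminaries

Consider a GP with mean zero, kernel $k$, and noise variance $\lambda>0$. Let $P$ be a list of $n$ training points with targets $y\in\mathbb R^n$, and let $P'$ be a list of $m$ test points. Write $K_{PP'}$ for the matrix of kernel values, and let $M=K_{PP}+\lambda I$. The predictive mean, predictive covariance, and negative log likelihood are (Rasmussen and Williams, 2006)

$$\mu=K_{P'P}M^{-1}y,\qquad \Sigma=K_{P'P'}+\lambda I-K_{P'P}M^{-1}K_{PP'},\tag{1}$$

$$\mathrm{NLL}=\tfrac12\left[y^\top M^{-1}y+\log\det M+n\log 2\pi\right].\tag{2}$$

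We let $N=n+m$, and we assume $N\ge z$.

The exponent $\omega$ is the infimum of those $\gamma$ for which $z\times z$ matrices can be multiplied in $O(z^\gamma)$ operations. It is the same over $\mathbb R$ and $\mathbb C$ (Bürgisser et al., 1997, Chapter 15). Throughout, fix any $\gamma\in(\omega,3]$. Products, inverses, and determinants of matrices of order $O(z)$ take $O(z^\gamma)$ time and $O(z^2)$ space (Bunch and Hopcroft, 1974). A reader interested only in ordinary linear algebra can take $\gamma=3$.

## 3 What counts as an operation?

We work in exact real arithmetic. An algorithm receives real inputs and may use any real constants. An *operation* is one of the following:

1. adding, subtracting, multiplying, or dividing two values;
2. applying an analytic function of one variable, such as a logarithm or square root, within its open domain;
3. testing the sign of a value, or outputting a value.

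Each operation has at most two operands. Control flow and memory addresses may depend on the real inputs only through the sign tests. *Time* includes both operations and the usual word-RAM bookkeeping. Our lower bounds count only operations, in the worst case over the real inputs.

**Proposition 1 (No Branching)** *Fix the discrete inputs of an algorithm, and suppose it uses at most $L$ operations on a nonempty open set of real inputs. Then on some open box within that set, it performs one fixed sequence of operations, and every value it computes is analytic in the inputs.*

**Proof** Follow the computation on an open box. At each sign test, the tested value is analytic on the current box. Either it vanishes identically, or it has a constant nonzero sign on a smaller open box, to which we pass. This happens at most $L$ times. ■

## 4 Related Work

The closest work is that of Cohen and Osborne (n.d.), whose bounds we state in Section 5. Their tree matrices are a form of hierarchically semiseparable matrix. On a complete tree with $\Theta(z)$ rows per leaf, such matrices of rank $z$ can be inverted in $O(nz^2)$ time (Gillman et al., 2012). Chen and Stein (2023) build GPs on this structure. For a perfect, evenly filled tree and a fixed training set, they obtain $O(nz^2)$ training and $O(z^2\log(n/z))$ per prediction. The elimination formulas in our Lemma 8 are of this standard kind.

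Fast matrix multiplication has been applied to quasiseparable matrices (Pernet and Storjohann, 2018). Solomonik (2025) factors a sparse matrix of order $n$ and treewidth $\tau$ in $O(n\tau^{\gamma-1})$ time. The natural sparse form of the DBTGP has $z$ latent variables at each branching, so applying that result directly gives $O(nz^\gamma)$, a factor of $z$ above our bound.

Our balancing method is also borrowed. Cells with one hole, and the shrink and split operations on them, come from Arya et al. (1998). Courcelle and Kanté (2007) show that a rank decomposition can be balanced at twice the width. What we add is a construction of the balanced representation directly from the features, without forming a $z\times z$ matrix at each original node. Logarithmic-time updates in tree-structured probabilistic models go back to Delcher et al. (1996), and partial rebuilding is described by Overmars (1983).

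Our offline lower bound uses Strassen's (1973) truncation of power series and Schönhage's (1981) asymptotic sum inequality. It is in the spirit of Baur and Strassen's (1983) reduction of matrix multiplication to the general determinant.

For online least squares without a tree, Jiang et al. (2023) prove conditional, nearly quadratic lower bounds. Frandsen et al. (2001) prove unconditional bounds for dynamic algebraic problems. Our online lower bound takes the bit-reversal sequence and the sum over time scales from Wilber (1989) and Pătraşcu and Demaine (2006). The information transfer method of the latter counts what one time interval must learn about the updates in the preceding one. Here an update contains only $z+1$ real numbers, which is too few to force $z^2$ work at every scale. We instead count what both intervals must know about older data. A similar accounting appears in coding theory (Albanese et al., 1996).

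## 5 Dot Binary Tree Kernel

Let $\mathbb B=\{0,1\}$. For binary strings, $a\preceq b$ means that $a$ is a prefix of $b$, and $a\wedge b$ is their longest common prefix. Let $[a]=\{x\in\mathbb B^q:a\preceq x\}$. Given weights $w_1,\dots,w_q\ge0$, let $h(a)=\sum_{i\le|a|}w_i$. We tabulate these $q+1$ values in advance.

A *point* $p=(x,u,y)$ consists of a string $x\in\mathbb B^q$, a feature vector $u\in\mathbb R^z$ for the finite-dimensional kernel, and a target $y$. Different points may share a string.

**Definition 2 (Dot Binary Tree Kernel; Cohen and Osborne)** $k(p,p')=h(x\wedge x')\,u^\top u'$.

Cohen and Osborne store the kernel matrix as a symmetric *tree matrix* $\sum_v V_vD_vV_v^\top$. The sum is over the nodes of a binary tree whose leaves partition the rows. At a leaf, $V_v$ is supported on that leaf's rows. At a node with children $v_0$ and $v_1$, the columns of $V_v$ are specified linear combinations of those of $V_{v_0}$ and $V_{v_1}$. We call the number of columns the *width*.

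The first two rows of Table 1 give the regression bounds they obtain from their inversion theorems (Theorems 6 and 7) and their Prunability Theorem (Theorem 13). The second row requires independent strings in which every bit, given the preceding bits, equals 1 with probability in $[\alpha,1-\alpha]$.

| | Data | Time | Space |
|---|---|---|---|
| Cohen and Osborne | any | $O(N(q+z^3))$ | $O(N(q+z^2))$ |
| Cohen and Osborne, in expectation | random | $O(N(q+z^2/\alpha))$ | $O(N(q+z/\alpha))$ |
| Theorem 7 below | any | $O(N(q+z^{\gamma-1}))$ | $O(N(q+z))$ |

Table 1: The cost of exact DBTGP regression.

## 6 Cut Tree Representation

**Definition 3 (Cut Tree)** *A cell is a set $[a]$, or a set $[a]\setminus[b]$ with $a\preceq b$, together with the strings describing it. We call $b$ the hole. A cut gives a cell a left and a right child in one of three ways.*

1. *Shrink at $c$. For $a\preceq c$, the cell $[a]$ has children $[a]\setminus[c]$ and $[c]$. For $a\preceq c\preceq b$, the cell $[a]\setminus[b]$ has children $[a]\setminus[c]$ and $[c]\setminus[b]$.*
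2. *Split. For $|a|<q$, the cell $[a]$ has children $[a0]$ and $[a1]$. If $a\beta\preceq b$ for a bit $\beta$ with complement $\bar\beta$, the cell $[a]\setminus[b]$ has children $[a\bar\beta]$ and $[a\beta]\setminus[b]$.*
3. *Halve. For $|a|=q$, the cell $[a]$ has two children equal to itself.*

*A cut tree is obtained from one cell by repeated cuts. Each point held by a node passes to one child whose cell contains its string.*

Empty cells are allowed. A cell meets the rest of the original tree only at its top and at its hole, so $2z$ features describe its interaction with everything outside it. For a node $v$ with hole $b$, define

$$\phi_v(p)=\big(u,\ h(x\wedge b)\,u,\ y\big)\in\mathbb R^{2z+1}.$$

If $v$ has no hole, the middle block is zero. If $v$ has left child $v_0$ and right child $v_1$, let $\bar\phi_v(p)$ be $(\phi_{v_0}(p),0)$ or $(0,\phi_{v_1}(p))$, according to which child holds $p$.

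**Lemma 4 (Interface)** *For each internal node $v$, there are a symmetric matrix $A_v$ and a matrix $B_v$ such that*

$$\phi_v(p)=B_v^\top\bar\phi_v(p),\qquad 
\bar\phi_v(p)^\top A_v\bar\phi_v(p')=\begin{cases}k(p,p')&\text{if $p,p'$ are in different children,}\\0&\text{otherwise.}\end{cases}$$

*They depend only on the cut and on $w$, and they can be written down in $O(z^2)$ time.*

**Proof** The right child inherits the hole of $v$, or its lack of one, so $\phi_v=\phi_{v_1}$ there. Now let $p$ be on the left and $p'$ on the right.

For a shrink at $c$, the string $x$ does not extend $c$, while $x'$ and any hole $b$ of $v$ do. So $x\wedge x'=x\wedge c$, and likewise $x\wedge b=x\wedge c$. Thus $k(p,p')$ is the dot product of the middle block of $\phi_{v_0}(p)$ with the first block of $\phi_{v_1}(p')$. And $\phi_v(p)$ equals $\phi_{v_0}(p)$, with the middle block erased if $v$ has no hole.

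For a split or a halving, $x\wedge x'=a$, and $x\wedge b=a$ if there is a hole. Thus $k(p,p')$ is $h(a)$ times the dot product of the first blocks, and the middle block of $\phi_v(p)$ is $h(a)u$ or $0$.

These linear maps give $B_v$. These bilinear forms and their transposes give the off-diagonal blocks of $A_v$, whose diagonal blocks are zero. ■

**Lemma 5 (Balancing)** *A cell holding $s\ge2$ points can be divided by at most four cuts into cells holding at most $\lceil s/2\rceil$ points each.*

**Proof** Call a string *heavy* if it is a prefix for more than $s/2$ of these points. The heavy strings form a chain containing $a$. Let $c$ be the longest.

If there is no hole, shrink at $c$. The left child has fewer than $s/2$ points. If $|c|<q$, split the right child, noting that neither $c0$ nor $c1$ is heavy. If $|c|=q$, halve it, sharing its points evenly.

Suppose there is a hole $b$. No point of the cell extends $b$, so $e=c\wedge b$ is a proper prefix of $b$. Let $e\beta\preceq b$. Shrink at $e$. Since $e$ is heavy, the left child has fewer than $s/2$ points. Split the right child into $[e\bar\beta]$ and $[e\beta]\setminus[b]$. The latter has at most $s/2$ points, because $e\beta$ is not a prefix of $c$. If the former has more than $s/2$, then $e\bar\beta\preceq c$, and we finish with the two cuts of the previous paragraph. ■

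To build a cut tree, we apply Lemma 5 recursively to every resulting cell with more than $z$ points. We call the root, and the nodes left at the end of each application, *major*. Every leaf is major. A tree of this form is *balanced* if

- every leaf holds at most $2z$ points;
- every internal major node holds more than $z/2$ points; and
- every major node other than the root holds at most $6/7$ of the points of the nearest major node above it.

A newly built tree is balanced, since $\lceil s/2\rceil\le 2s/3$ for $s\ge2$. The slack will be used in Section 8.

**Proposition 6 (Construction)** *A balanced cut tree holding at most $N$ points, with $N\ge z$, has $O(N/z)$ nodes and depth $O(\log(2+N/z))$. One can be built in $O(N(q+z))$ time and space, together with the lengths $|x\wedge x'|$ for all pairs of points sharing a leaf.*

**Proof** For $i\ge0$, consider the major nodes whose number of points lies in $\big((7/6)^iz/2,\ (7/6)^{i+1}z/2\big]$. None is an ancestor of another, so there are at most $2(6/7)^iN/z$ of them. Summing over $i$ gives $O(N/z)$ internal major nodes, each responsible for at most four cuts. The depth bound follows from the geometric decrease in size.

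For the construction, put the strings in a trie, and read off an array of the points in lexicographic order. Record at each trie node its interval in the array. This takes $O(Nq)$ time and space. The points of any node of the cut tree form an interval with at most one subinterval removed, provided that each halving divides its interval in the middle. So we can test a trie node for heaviness in constant time, and find $c$ by walking downward in $O(q)$ time. There are $O(N/z)$ such walks.

Finally, suppose we know the pairwise common prefix lengths of $x_1,\dots,x_s$, and we wish to add a string $x$. Scan the $x_i$, remembering an index $j$ for which $t=|x\wedge x_j|$ is largest so far. If $|x_i\wedge x_j|\ne t$, then $|x\wedge x_i|=\min(t,|x_i\wedge x_j|)$. Otherwise, compare $x$ with $x_i$ from position $t+1$ onward, and replace $j$ by $i$. Since $t$ never decreases, this takes $O(q+s)$ time. Filling the leaves one string at a time takes $O(N(q+z))$ time. ■

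## 7 Cut Tree Representation for DBTGP

We can now state the improved regression bound.

**Theorem 7 (Regression on any Tree)** *For any training and test points, any nonnegative weights, and any $\lambda>0$, the following can be computed exactly and deterministically in $O(N(q+z^{\gamma-1}))$ time and $O(N(q+z))$ space:*

1. *all $m$ predictive means and variances;*
2. *the NLL, and its gradient with respect to $w$, $\lambda$, and all the features;*
3. *representations of $M^{-1}$ and $\Sigma$ as tree matrices of width $4z+2$, with $O(N/z)$ nodes and depth $O(\log(2+N/z))$.*

To prove Theorem 7, we need a lemma relating a node to its children. Let $P_v$ and $P'_v$ be the training and test points held by $v$. Let $\Phi_v$ and $\Phi'_v$ have rows $\phi_v(p)^\top$ for $p$ in $P_v$ and $P'_v$, respectively. Define

$$\begin{aligned}
M_v&=K_{P_vP_v}+\lambda I,& C_v&=\Phi_v^\top M_v^{-1}\Phi_v,\\
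\Gamma_v&=\Phi'_v-K_{P'_vP_v}M_v^{-1}\Phi_v,\quad& \Sigma_v&=K_{P'_vP'_v}+\lambda I-K_{P'_vP_v}M_v^{-1}K_{P_vP'_v}.
\end{aligned}\tag{3}$$

Every $M_v$ is positive definite, and an empty matrix has determinant 1. A bar denotes the block diagonal matrix formed from the two children. For example, $\bar C=C_{v_0}\oplus C_{v_1}$ and $\bar\Phi=\Phi_{v_0}\oplus\Phi_{v_1}$.

**Lemma 8 (Merging)** *At an internal node $v$, the matrix $E_v=(I+\bar CA_v)^{-1}$ exists. Omitting the subscript on $A$, $B$, and $E$,*

$$\det M_v=\det\bar M/\det E,\qquad C_v=B^\top E\bar CB,\tag{4}$$

$$M_v^{-1}=\bar M^{-1}-(\bar M^{-1}\bar\Phi)AE(\bar M^{-1}\bar\Phi)^\top,\qquad M_v^{-1}\Phi_v=(\bar M^{-1}\bar\Phi)E^\top B,\tag{5}$$

$$\Sigma_v=\bar\Sigma+\bar\Gamma AE\bar\Gamma^\top,\qquad \Gamma_v=\bar\Gamma E^\top B.\tag{6}$$

**Proof** By Lemma 4, $M_v=\bar M+\bar\Phi A\bar\Phi^\top$ and $\Phi_v=\bar\Phi B$. Sylvester's identity gives $\det M_v=\det\bar M\det(I+\bar CA)$. Both $M_v$ and $\bar M$ are positive definite, so $E$ exists and has positive determinant.

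Since $A$ and $\bar C$ are symmetric, $E^\top=(I+A\bar C)^{-1}$. Hence $E\bar C=\bar CE^\top$ and $AE=E^\top A$. From $M_v\bar M^{-1}\bar\Phi=\bar\Phi(I+A\bar C)$, we obtain

$$M_v^{-1}\bar\Phi=\bar M^{-1}\bar\Phi E^\top,\qquad \bar\Phi^\top M_v^{-1}\bar\Phi=E\bar C.$$

Together with $M_v^{-1}=\bar M^{-1}-M_v^{-1}\bar\Phi A\bar\Phi^\top\bar M^{-1}$, these prove Equations 4 and 5.

For Equation 6, consider the joint covariance matrix of $P_v$ and $P'_v$, including noise. Let $\bar K$ be the direct sum of the children's test-by-training kernel matrices. Subtract $\bar K\bar M^{-1}$ times the training rows from the test rows, and do the corresponding operation on the columns. Apply the same row operation to the stack of $\Phi_v$ and $\Phi'_v$. By Equation 3, this changes neither $\Sigma_v$ nor $\Gamma_v$. By Lemma 4, the two matrices become

$$\begin{pmatrix}\bar M&0\\0&\bar\Sigma\end{pmatrix}+\begin{pmatrix}\bar\Phi\\\bar\Gamma\end{pmatrix}A\begin{pmatrix}\bar\Phi\\\bar\Gamma\end{pmatrix}^{\!\top}\qquad\text{and}\qquad\begin{pmatrix}\bar\Phi\\\bar\Gamma\end{pmatrix}B.$$

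Therefore $\Sigma_v=\bar\Sigma+\bar\Gamma(A-AE\bar CA)\bar\Gamma^\top$ and $\Gamma_v=\bar\Gamma(I-AE\bar C)B$. Finally, $I-E\bar CA=E$, and its transpose is $I-AE\bar C=E^\top$. ■

**Algorithm 1** Regression with a cut tree.

```
Require: training points; test points, with targets set to 0; w; λ
Ensure:  the NLL, and the predictive means and variances
1: build a cut tree on all N points, starting from the cell of all strings
2: for each leaf v: compute M_v⁻¹, C_v, Γ_v, Σ_v from Equation 3
3: for each internal v, from leaves to root: compute E_v, C_v by Lemma 8
4: D ← (sum of log det M_v over leaves) − (sum of log det E_v over internal v)
5: NLL ← (last diagonal entry of C_root + D + n log 2π) / 2
6: ν_root ← (0, ..., 0, −1);  Q_root ← 0
7: for each internal v, from root to leaves:
8:     (ν_v0, ν_v1) ← Eᵀ B ν_v
9:     Q_v0, Q_v1 ← the diagonal blocks of A E + Eᵀ B Q_v Bᵀ E
10: for each leaf v: output means Γ_v ν_v and variances diag(Σ_v + Γ_v Q_v Γ_vᵀ)
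```

**Proof** [Proof of Theorem 7] We use Algorithm 1. The last column of $\Phi_{\rm root}$ is $y$, so Equation 4 shows that Line 5 computes the NLL.

For a test point held by $v$, let $g_v^\top$ be its row of $\Gamma_v$, and let $\sigma_v$ be its diagonal entry of $\Sigma_v$. We claim that its predictive mean is $\nu_v^\top g_v$, and its predictive variance is $\sigma_v+g_v^\top Q_vg_v$. This holds at the root, where the last column of $\Gamma_{\rm root}$ is $-\mu$ and $\Sigma_{\rm root}=\Sigma$. If the point passes to a child $v'$, let $\bar g$ be $g_{v'}$ padded with zeros in the other child's block. Equation 6 says

$$g_v=B_v^\top E_v\bar g,\qquad \sigma_v=\sigma_{v'}+\bar g^\top A_vE_v\bar g.\tag{7}$$

Substituting shows that Lines 8 and 9 carry the claim from $v$ to $v'$. So Line 10 is correct.

Line 1 is covered by Proposition 6. A newly built leaf holds at most $z$ points. Its kernel matrix is the entrywise product of a table of values of $h$ with the Gram matrix of its features. Forming $\phi_v(p)$ at a leaf takes $O(q+z)$ time per point. All remaining work consists of a constant number of matrix computations of order $O(z)$ at each of $O(N/z)$ nodes. This takes $O(Nz^{\gamma-1})$ time and $O(Nz)$ space.

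For the gradient, differentiate Lines 2–5 in reverse, one matrix at a time. The steps are copies, transposes, sums, products, entrywise products, inverses, and log determinants. We have $\mathrm d(X^{-1})=-X^{-1}(\mathrm dX)X^{-1}$ and $\mathrm d\log\det X=\operatorname{Tr}(X^{-1}\mathrm dX)$, so each step can be reversed in $O(z^\gamma)$ time and $O(z^2)$ space. This gives the derivatives with respect to the features, $\lambda$, and the tabulated values of $h$. Suffix sums of the last of these give the derivatives with respect to $w$.

For the tree matrix representing $M^{-1}$, let $V_v$ be the identity on the training rows of a leaf, and let $D_v=M_v^{-1}$, both padded with zeros. At an internal node, let $V_v=\bar M^{-1}\bar\Phi$ and $D_v=-A_vE_v$. The first part of Equation 5 shows that the terms sum to $M^{-1}$. The second supplies the linear combinations defining each $V_v$ from those of its children. Equation 6 treats $\Sigma$ in the same way, with $V_v=\bar\Gamma$ and $D_v=A_vE_v$ at internal nodes. ■

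## 8 Updating

We now let the training set change between predictions.

**Theorem 9 (Online Regression)** *Start with an empty training set, and suppose it never exceeds $n\ge z$ points. In $O(n(q+z))$ space, one can maintain the NLL while supporting insertions, deletions, and exact predictions of the mean and variance at any point. Each request takes $O((q+z^2)\log(2+n/z))$ time, including $O(z^2\log(2+n/z))$ operations. These bounds are worst-case for predictions and amortized for updates.*

**Proof** We keep a balanced cut tree of the training points. A leaf stores its points, their common prefix lengths, $\Phi_v$, and $M_v^{-1}$. An internal node stores $A_v$, $B_v$, and $E_v$. Each point has a pointer to its leaf.

*Prediction.* Pass the test point down to a leaf, going left at each halving. This takes $O(q)$ time per node. At the leaf, compute $g_v$ and $\sigma_v$ from Equation 3. This takes $O(q+z^2)$ time, using the scan in the proof of Proposition 6. Then apply Equation 7 along the path to the root, at a cost of $O(z^2)$ per node. The variance is $\sigma_{\rm root}$, and the last entry of $g_{\rm root}$ is $y-\mu$, where $y$ is the target attached to the test point.

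*Insertion.* First treat the new point, with its true target, as a test point. The block inverse formula shows that adding it to the training set changes $C_v$ by

$$C_v\ \longmapsto\ C_v+g_vg_v^\top/\sigma_v\tag{8}$$

at every node on its path. Here $\sigma_v\ge\lambda$. No other $C_v$ changes. So at each internal node on the path, $I+\bar CA_v$ changes by a known matrix of rank at most one. It is invertible before and after, by Lemma 8, so the Sherman–Morrison formula updates $E_v$ in $O(z^2)$ time. The block inverse formula updates the leaf in the same time. The NLL increases by $\frac12[\log(2\pi\sigma_{\rm root})+(y-\mu)^2/\sigma_{\rm root}]$.

*Deletion.* Remove the point from its leaf using the block inverse formula, and compute its $g_v$ and $\sigma_v$ against the points that remain there. Equation 8, with the sign reversed, gives the rank-one change at the parent. Update the parent's $E$, and then use Equation 7 with the new $E$ to find the parent's $g$ and $\sigma$. Continue to the root, and subtract the same expression as above from the NLL.

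*Rebalancing.* Each major node $v$ records the number $s_v$ of points it held when it was last built. It also counts the updates that have passed through it since. After an update, if any count has reached $\max(s_v,z)/10$, take the highest such node and rebuild its subtree, using Proposition 6 and Lines 2–3 of Algorithm 1. Its cell and its points are unchanged, so $C_v$ is unchanged, and nothing above it is affected.

This rule keeps the tree balanced. Between requests, a leaf holds fewer than $1.1z$ points. An internal major node has $s_v>z$ and holds more than $0.9s_v$ points. Each of the next major nodes below it holds at most $(2/3+1/10)s_v$ points, which is at most $23/27<6/7$ of those held by $v$.

Rebuilding a node with $s$ points takes $O((s+z)(q+z^2))$ time, including $O((s+z)z^2)$ operations. At that moment, $s+z$ is at most 21 times the node's count. It therefore suffices to charge each update $O(q+z^2)$ time, including $O(z^2)$ operations, at each major node on its path. Proposition 6 bounds the length of the path and the total space. ■

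## 9 Offline Lower Bound

We now show that the exponent in Theorem 7 is optimal. The algorithm may depend on the strings, the weights, and the noise in any way.

**Theorem 10 (Every Tree Is Hard)** *Let $z\ge2$, $s=\lfloor z/2\rfloor$, and $n\ge3s$. Fix any $n$ distinct strings, any positive weights, and any $\lambda>0$. Computing the NLL from the features requires at least $ns^{\omega-1}/81$ operations, even when $y=0$.*

A complex trilinear form has *rank* at most $r$ if it is a sum of $r$ products of three linear forms, one in each argument. It has *border rank* at most $r$ if it lies in the Zariski closure of those forms. This property is preserved by limits, by scaling, and by linear substitutions in each argument.

We use the following case of the asymptotic sum inequality (Schönhage, 1981; Bürgisser et al., 1997, Chapters 15 and 20). If the sum of $R$ copies of the $s\times s$ matrix multiplication form $\sum_{i,j,\kappa}a_{ij}b_{i\kappa}c_{\kappa j}$, in disjoint variables, has border rank at most $r$, then

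$$Rs^\omega\le r.\tag{9}$$

The proof of Theorem 10 rests on two lemmas.

**Lemma 11 (Third Derivatives)** *If an analytic function $F:\mathbb R^d\to\mathbb R$ can be computed with at most $L$ operations, then its third derivative $D^3F(U)$ has border rank at most $9L$ at every $U\in\mathbb R^d$.*

**Proof** First let $U$ lie in the box given by Proposition 1. Express each product as a difference of two squares, and each division as a reciprocal followed by a product. The computation now consists of affine combinations and at most $3L$ steps $g_j=\psi_j(f_j)$. Here $\psi_j$ is analytic, and $f_j$ is affine in the inputs and the earlier $g_i$.

Let a superscript $(i)$ denote the homogeneous part of degree $i$ in the Taylor expansion at $U$. Writing $m_j=f_j^{(1)}$, we have

$$g_j^{(2)}=\psi_j'f_j^{(2)}+\tfrac12\psi_j''m_j^2,\qquad g_j^{(3)}=\psi_j'f_j^{(3)}+\psi_j''m_jf_j^{(2)}+\tfrac16\psi_j'''m_j^3.$$

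By induction, every quadratic part is a linear combination of the $m_j^2$. By a second induction, every cubic part has the form $\sum_jm_j^2m_j'$ for some linear forms $m_j'$. The third derivative of each summand has rank at most 3, so $D^3F(U)$ has rank at most $9L$.

Now take any polynomial that vanishes on all forms of rank at most $9L$. Its value at $D^3F(U)$ is analytic in $U$ and vanishes on a box, so it vanishes everywhere. ■

Let $H_{ij}=h(x_i\wedge x_j)^2$.

**Lemma 12 (Blocks)** *Under the assumptions of Theorem 10, there are $R\ge n/(9s)$ disjoint blocks of $3s$ indices with the following property. Block $\rho$ consists of a set $\mathcal M_\rho$ of size $s$ and $s$ pairs $(j_{\rho\kappa},j'_{\rho\kappa})$, for $1\le\kappa\le s$. The number*

$$\eta_{i\rho\kappa}=H_{i,j_{\rho\kappa}}-H_{i,j'_{\rho\kappa}}$$

*is nonzero for $i\in\mathcal M_\rho$, and it is zero for $i\in\mathcal M_{\rho'}$ with $\rho'>\rho$.*

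**Proof** While at least $3s$ strings remain, let $c_\rho$ be a longest string that is a prefix of at least $3s$ of them. The strings are distinct, so $|c_\rho|<q$. By maximality, fewer than $6s$ remaining strings lie in $[c_\rho]$. Choose $3s$ of them as block $\rho$, and remove all strings in $[c_\rho]$. At the end, $R\ge1$ and $n<6sR+3s\le9sR$.

Sort each block lexicographically. Let the first $s$ indices be the $j_{\rho\kappa}$, the middle $s$ be $\mathcal M_\rho$, and the last $s$ be the $j'_{\rho\kappa}$. Consider one pair $(j,j')$ in block $\rho$.

If $i\in\mathcal M_\rho$, then $x_i$ lies between $x_j$ and $x_{j'}$, so it extends $x_j\wedge x_{j'}$. At the next bit, it agrees with exactly one of them. Its two common prefixes therefore have different lengths, and since the weights are positive, $H_{ij}\ne H_{ij'}$. If $i$ is in a later block, then $x_i\notin[c_\rho]$, and both common prefixes equal $x_i\wedge c_\rho$. ■

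**Proof** [Proof of Theorem 10] Let $F(U)$ be the NLL at $y=0$, as a function of the $n\times z$ feature matrix. Suppose it is computed with at most $L$ operations. The function $F$ is analytic and even, so $D^3F(0)=0$. For any fixed $U_4$,

$$D^4F(0)[\,\cdot,\cdot,\cdot,U_4]=\lim_{\epsilon\to0}\epsilon^{-1}D^3F(\epsilon U_4).$$

By Lemma 11, this form has border rank at most $9L$. Expanding the log determinant shows that the quartic part of $F$ at zero is

$$-\frac{1}{4\lambda^2}\operatorname{Tr}K_{PP}^2=-\frac1{4\lambda^2}\sum_{i,j}H_{ij}(u_i^\top u_j)^2.\tag{10}$$

Regard a feature vector as two blocks of length $s$, setting the spare coordinate to zero if $z$ is odd. Let $\mathcal M=\bigcup_\rho\mathcal M_\rho$, and introduce variable vectors $\mathbf a_i,\mathbf b_i,\mathbf c_{\rho\kappa}\in\mathbb R^s$. Define four feature matrices, with all unspecified rows zero:

- $U_1$ has row $(\mathbf a_i,0)$ at each $i\in\mathcal M$;
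- $U_2$ has row $(0,\mathbf b_i)$ at each $i\in\mathcal M$;
- $U_3$ has row $(\mathbf c_{\rho\kappa},0)$ at $j_{\rho\kappa}$, and its negative at $j'_{\rho\kappa}$;
- $U_4$ has row $(0,\mathbf e_\kappa)$ at both $j_{\rho\kappa}$ and $j'_{\rho\kappa}$, where $\mathbf e_\kappa$ is a standard basis vector.

Substitute $U=t_1U_1+\dots+t_4U_4$ in Equation 10, and take the coefficient of $t_1t_2t_3t_4$. Only pairs with exactly one index in $\mathcal M$ contribute, and we find

$$-\lambda^2D^4F(0)[U_1,U_2,U_3,U_4]=\sum_{\rho,\kappa}\sum_{i\in\mathcal M}\eta_{i\rho\kappa}\,(\mathbf a_i^\top\mathbf c_{\rho\kappa})\,b_{i\kappa}.$$

Multiply $\mathbf c_{\rho\kappa}$ by $\epsilon^{\rho}$, and multiply $\mathbf a_i$ by $\epsilon^{-\rho'}$ for $i\in\mathcal M_{\rho'}$. Terms with $\rho'>\rho$ are zero by Lemma 12, and terms with $\rho'<\rho$ vanish as $\epsilon\to0$. In the remaining terms, divide $b_{i\kappa}$ by the nonzero number $\eta_{i\rho\kappa}$. We are left with

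$$\sum_{\rho=1}^R\ \sum_{i\in\mathcal M_\rho}\ \sum_{\kappa=1}^s(\mathbf a_i^\top\mathbf c_{\rho\kappa})\,b_{i\kappa},$$

which is a sum of $R$ matrix multiplication forms in disjoint variables. Its border rank is at most $9L$, so Equation 9 gives $9L\ge Rs^\omega\ge ns^{\omega-1}/9$. ■

## 10 Online Lower Bound

*Sequential prediction* is the following task. In round $i$, the algorithm receives $x_i$ and $u_i$, outputs the predictive mean given the earlier rounds, and then receives $y_i$. By Theorem 9, $n$ rounds take $O(nz^2\log(2+n/z))$ operations. We show that this is optimal up to a constant factor, for all $z$ and all $n\ge16z$.

**Theorem 13 (Sequential Prediction)** *Let $n\ge16z$ and $\ell=\lfloor\log_2(n/(4z))\rfloor$. There are weights and a sequence of $n$ strings of length $\ell+2$ for which sequential prediction with $\lambda=1$ requires at least $nz^2(\ell-1)/128$ operations. This holds even if the strings are known in advance.*

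We begin by describing the instance. Let $w=(1,0,1,\dots,1)$. For $a\in\mathbb B^\ell$, *location* $a$ is the string $00a$. One further location, $o$, is the string $010^\ell$. The GP can be generated by Gaussian vectors in $\mathbb R^z$, indexed by $o$ and by the strings of length at most $\ell$:

$$\theta_\varnothing\sim\mathcal N(0,I),\qquad \theta_{c\beta}-\theta_c\sim\mathcal N(0,I),\qquad\theta_o-\theta_\varnothing\sim\mathcal N(0,\ell I),$$

all independently. A point with feature $u$ at location $a$ has target $u^\top\theta_a$ plus unit noise, and likewise at $o$.

The first phase has $z$ rounds at each location $a\in\mathbb B^\ell$. Let $U_a$ be the $z\times z$ matrix of their features, and let $U$ collect all the $U_a$.

The second phase has $z$ *passes*, each consisting of $2^\ell$ *steps*. In step $t\in\{0,\dots,2^\ell-1\}$ of a pass, let $a$ list the binary digits of $t$, least significant first. The step consists of three rounds, at $a$, $a$, and $o$. The two phases use $4z2^\ell\in(n/2,n]$ rounds. Any remaining rounds are arbitrary.

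An *interval of level $j$* is a set of steps $\{i2^j,\dots,(i+1)2^j-1\}$ within a pass. For each string of length $j$, such an interval visits exactly one location extending it.

Apply Proposition 1 to the open set of inputs on which every $U_a$ is invertible, and fix a base point in the resulting box. All gradients below are with respect to $U$, at this base point. Assign each operation to the step whose input was most recently received. For an interval $\mathcal I$, let $W_{\mathcal I}$ be the span of the gradients of all operands of its operations.

Call a function of the inputs *known in $\mathcal I$* if the gradient of each of its entries lies in $W_{\mathcal I}$. Anything that does not depend on $U$ is known. By the chain rule, any analytic function of known quantities is known. We require two lemmas about what an interval must know. At any moment, let $\Lambda_{ab}$ denote the posterior covariance $\operatorname{Cov}(\theta_a,\theta_b)$.

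**Lemma 14 (Known Covariances)** *Let $\mathcal I$ have level at least 1, and let $a$ and $b$ be locations it visits, possibly equal and possibly $o$. The values of $\Lambda_{ab}$ at the start and at the end of $\mathcal I$ are both known in $\mathcal I$.*

**Proof** Let $\xi$ collect the inputs received during $\mathcal I$, and let $\delta$ be any direction orthogonal to $W_{\mathcal I}$. Each prediction in $\mathcal I$ is an analytic function of $\xi$ and of those operands of $\mathcal I$ that were received or computed before it began. These operands do not depend on $\xi$, and their derivatives along $\delta$ vanish. So, with the earlier inputs at their base values, the prediction has derivative zero along $\delta$ for every $\xi$ in a box. The predictive mean is analytic on the whole input space, so the same holds for every real $\xi$.

Choose two rounds of $\mathcal I$: an earlier one at $b$ with feature $u$ and target $y$, and a later one at $a$ with feature $u'$. Set the other entries of $\xi$ to zero. A round with feature zero does not affect the posterior. So the later prediction $\mu$ satisfies

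$$\frac{\partial\mu}{\partial y}=\frac{u'^\top\Lambda_{ab}\,u}{1+u^\top\Lambda_{bb}\,u},$$

where the covariances are taken at the start of $\mathcal I$. Differentiating in $u'$ and $u$ at zero recovers $\Lambda_{ab}$. Hence its derivative along $\delta$ vanishes. As $\delta$ was arbitrary, $\Lambda_{ab}$ is known. Every visited location is visited at least twice, and $\Lambda_{ba}=\Lambda_{ab}^\top$, so this covers all pairs.

By Gaussian conditioning, the covariances among these locations at the end of $\mathcal I$ are analytic functions of those at the start and of $\xi$. They are therefore known too. ■

Next we find quantities that two intervals must both know, although they share no location except $o$. At a given moment in the second phase, let $G_a=\sum uu^\top$, summed over the points observed at location $a$. Note that $G_o$ does not depend on $U$. Eliminating the posterior precision matrix from the leaves upward gives the positive definite pivots

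$$S_a=I+G_a\quad(|a|=\ell),\qquad S_c=3I-S_{c0}^{-1}-S_{c1}^{-1}\quad(|c|<\ell),\tag{11}$$

except that $S_\varnothing$ has the additional term $G_o(I+\ell G_o)^{-1}$.

**Lemma 15 (Known Pivots)** *Let $\mathcal I$ have level $j\ge1$, and consider its start or its end. At that moment, the matrices $S_c$ with $|c|=j-1$ are known in $\mathcal I$. The gradients of their entries span a space of dimension $2^{j-1}z(z+1)/2$.*

**Proof** Center the $\theta$'s at their posterior means, and write $c^-$ for the parent of $c$. The elimination gives

$$\theta_c=S_c^{-1}\theta_{c^-}+\epsilon_c,\qquad\theta_o=(I+\ell G_o)^{-1}\theta_\varnothing+\epsilon_o,$$

where the $\epsilon$'s are independent and $\operatorname{Cov}(\epsilon_c)=S_c^{-1}$. Define

$$T_c=S_c^{-1}T_{c^-},\qquad R_c=R_{c^-}+T_{c^-}^{-1}S_cT_{c^-}^{-\top}.\tag{12}$$

For $c=\varnothing$, we use the conventions $\theta_{c^-}=0$, $T_{c^-}=I$, and $R_{c^-}=0$. Each $T_c$ is invertible and equals $\operatorname{Cov}(\theta_c,\theta_\varnothing)$. Moreover,

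$$T_c^{-1}\theta_c=T_{c^-}^{-1}\theta_{c^-}+T_{c^-}^{-1}S_c\epsilon_c.$$

So the vectors $T_c^{-1}\theta_c$ have independent increments down the tree, with covariances $R_c-R_{c^-}$. For $a,b\in\mathbb B^\ell$, it follows that

$$T_a=\Lambda_{ao}(I+\ell G_o),\qquad R_{a\wedge b}=T_a^{-1}\Lambda_{ab}T_b^{-\top}.$$

Every $c$ with $|c|<j$ equals $a\wedge b$ for two locations visited in $\mathcal I$. By Lemma 14, $R_c$ is therefore known. Equation 12 gives $S_c=T_{c^-}(R_c-R_{c^-})T_{c^-}^\top$. By induction from the root, $S_c$ and $T_c$ are known for every $|c|<j$.

For the dimension, it suffices to show that $U\mapsto(S_c)_{|c|=j-1}$ has a surjective derivative onto tuples of symmetric matrices. Choose one location $a$ below each such $c$. Since $U_a$ is invertible, $\mathrm dS_a=U_a^\top\mathrm dU_a+(\mathrm dU_a)^\top U_a$ can be any symmetric matrix. By Equation 11, a change $\mathrm dS$ in a pivot $S$ causes the change $S^{-1}(\mathrm dS)S^{-1}$ in its parent. This map is a bijection on symmetric matrices. So varying $U_a$ can produce any $\mathrm dS_c$, and it affects no other pivot at that depth. ■

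**Proof** [Proof of Theorem 13] Let $\mathcal I$ be an interval of level $j+1$, with halves $\mathcal I_0$ and $\mathcal I_1$. Since $W_{\mathcal I}=W_{\mathcal I_0}+W_{\mathcal I_1}$,

$$\dim W_{\mathcal I_0}+\dim W_{\mathcal I_1}=\dim W_{\mathcal I}+\dim(W_{\mathcal I_0}\cap W_{\mathcal I_1}).\tag{13}$$

The end of $\mathcal I_0$ is the start of $\mathcal I_1$. For $j\ge1$, Lemma 15 shows that the same pivots at that moment are known in both halves. The intersection therefore has dimension at least $2^{j-2}z^2$.

A pass contains $2^{\ell-j-1}$ intervals of level $j+1$. Summing Equation 13 over the intervals of one pass and cancelling gives

$$\sum_{t=0}^{2^\ell-1}\dim W_{\{t\}}\ \ge\ \sum_{j=1}^{\ell-1}2^{\ell-j-1}\,2^{j-2}z^2=\frac{2^\ell z^2(\ell-1)}{8}.$$

An operation has at most two operands, so $\dim W_{\{t\}}$ is at most twice the number of operations in step $t$. The $z$ passes thus require at least $2^\ell z^3(\ell-1)/16$ operations. Finally, $2^\ell z>n/8$. ■

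## 11 Conclusion

We have shown that the binary tree extension of a $z$-dimensional kernel needs no assumption on the data to match the standard cost of the original kernel. Offline, the arithmetic cost of its likelihood has exponent exactly $\omega-1$ in $z$, for any distinct strings and positive weights. Online, the worst-case arithmetic cost of $n\ge16z$ sequential predictions is $\Theta(nz^2\log(n/z))$.

These results concern exact arithmetic and the kernel matrices of Definition 2, rather than arbitrary tree matrices. We have not analyzed rounding error or run experiments, and the lower bounds do not exclude faster approximate methods.

## References

Andres Albanese, Johannes Blömer, Jeff Edmonds, Michael Luby, and Madhu Sudan. Priority encoding transmission. *IEEE Transactions on Information Theory*, 42(6), 1996.

Sunil Arya, David M. Mount, Nathan S. Netanyahu, Ruth Silverman, and Angela Y. Wu. An optimal algorithm for approximate nearest neighbor searching in fixed dimensions. *Journal of the ACM*, 45(6), 1998.

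Walter Baur and Volker Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 22, 1983.

James R. Bunch and John E. Hopcroft. Triangular factorization and inversion by fast matrix multiplication. *Mathematics of Computation*, 28, 1974.

Peter Bürgisser, Michael Clausen, and M. Amin Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

Jie Chen and Michael L. Stein. Linear-cost covariance functions for Gaussian random fields. *Journal of the American Statistical Association*, 118, 2023. arXiv:1711.05895.

Michael K. Cohen and Michael A. Osborne. A linear-time, infinite-dimensional extension of any finite-dimensional kernel. Manuscript, n.d.

Michael K. Cohen, Samuel Daulton, and Michael A. Osborne. Log-linear-time Gaussian processes using binary tree kernels. In *Advances in Neural Information Processing Systems*, volume 35, 2022.

Bruno Courcelle and Mamadou M. Kanté. Graph operations characterizing rank-width and balanced graph expressions. In *Graph-Theoretic Concepts in Computer Science*, 2007.

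Arthur L. Delcher, Adam J. Grove, Simon Kasif, and Judea Pearl. Logarithmic-time updates and queries in probabilistic networks. *Journal of Artificial Intelligence Research*, 4, 1996.

Gudmund S. Frandsen, Johan P. Hansen, and Peter Bro Miltersen. Lower bounds for dynamic algebraic problems. *Information and Computation*, 171, 2001.

Adrianna Gillman, Patrick Young, and Per-Gunnar Martinsson. A direct solver with $O(N)$ complexity for integral equations on one-dimensional domains. *Frontiers of Mathematics in China*, 7, 2012. arXiv:1105.5372.

Shunhua Jiang, Binghui Peng, and Omri Weinstein. The complexity of dynamic least-squares regression. In *Foundations of Computer Science*, 2023. arXiv:2201.00228.

Baitian Li. Semidirect sums of tensors and the matrix multiplication exponent. arXiv:2611.04175, 2026.

OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

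Mark H. Overmars. *The Design of Dynamic Data Structures*. Springer, 1983.

Mihai Pătraşcu and Erik D. Demaine. Logarithmic lower bounds in the cell-probe model. *SIAM Journal on Computing*, 35(4), 2006.

Clément Pernet and Arne Storjohann. Time and space efficient generators for quasiseparable matrices. *Journal of Symbolic Computation*, 85, 2018. arXiv:1701.00396.

Carl Edward Rasmussen and Christopher K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

Arnold Schönhage. Partial and total matrix multiplication. *SIAM Journal on Computing*, 10(3), 1981.

Edgar Solomonik. Sparse LDL, LU, and inverse butterfly factorization via tree decomposition. arXiv:2504.20305, 2025.

Volker Strassen. Vermeidung von Divisionen. *Journal für die reine und angewandte Mathematik*, 264, 1973.

Robert Wilber. Lower bounds for accessing binary search trees with rotations. *SIAM Journal on Computing*, 18(1), 1989.
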